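# Multilevel simulation of repeated policy iteration for optimal stopping – minimax complexity under a margin condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many simulations are needed to evaluate the exercise policy produced by $K$ steps of Howard's policy iteration, in a Markovian stopping problem with fixed horizon $T$ and bounded cash-flow. The only further assumption is a margin condition, which bounds the unconditional probability that the cash-flow is close to a continuation value. For all continuous, positive, nondecreasing margin functions we give an explicit error rate. It is attained by one recursive multilevel estimator that needs no knowledge of the margin. If $T\ge K+2$ and the constant in the margin condition is not too restrictive, no algorithm improves on this rate in the worst case by more than a constant factor. For a polynomial margin with exponent $\alpha$, the cost of accuracy $\epsilon$ is then of order $\epsilon^{-2}$ exactly when $\alpha>K$, and of order $\epsilon^{-2^K}|\ln\epsilon|^2$ when $\alpha=1$. This sharpens the complexity theorem of Belomestny, Ladkau and Schoenmakers, which concerns $K=1$, and extends it to repeated iteration.

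**Key words.** Optimal stopping, Policy iteration, Multilevel Monte Carlo, Margin condition, Minimax complexity

**AMS subject classifications.** 65C05, 60G40, 62C20, 65Y20

## 1. Introduction

In high dimension, stopping problems are usually treated by constructing an exercise policy, for instance by regression [13], and then simulating its value. A given policy can be improved by Howard's iteration [10], which was developed for optimal stopping by Kolodko and Schoenmakers [11]. The improved policy compares the cash-flow with a conditional expectation. Every iteration therefore adds one layer of nested simulation and one layer of discontinuities.

Belomestny, Ladkau and Schoenmakers [1] applied the multilevel method [6] to a single iteration. They assume that the gap between cash-flow and continuation value is at most $\delta$ with probability at most $D\delta^\alpha$. For $\alpha<2$, their Theorem 5.1 then gives root-mean-square accuracy $\epsilon$ at cost $O(\epsilon^{-1-2/\alpha})$. For $\alpha=1$ this becomes $O(\epsilon^{-5/2})$ under the additional smoothness assumptions of their bias estimate, Theorem 3.4.

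Later work has gone in two directions. For one threshold and a bounded density, Giles and Haji-Ali [7] obtained $O(\epsilon^{-2}|\ln\epsilon|^2)$ by combining multilevel estimation with the adaptive inner sampling of [4]. See [9] for a general framework, and [8] for a single threshold on top of further nested layers. For nesting of arbitrary fixed depth, recursive multilevel estimators come close to the cost $\epsilon^{-2}$ [17, 18, 19], but they require Lipschitz or smoother functions between the layers. Neither line of work covers repeated policy iteration, where every layer is discontinuous.

In this paper we find the complexity of $K$ iterations, at fixed horizon and for bounded cash-flows. Suppose that the margin condition of [1] holds for each of the $K$ gaps involved, and put $n=\lceil\alpha\rceil$. If $T\ge K+2$ and $D\ge 2^{\alpha(T+3)}$, the least worst-case expected number of simulated transitions is of order

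$$
\begin{cases}
\epsilon^{-2}, & \alpha>K,\\
\epsilon^{-2\lambda}, & \alpha<K,\ \alpha\notin\mathbb N,\\
\epsilon^{-2\lambda}|\ln\epsilon|^2, & \alpha\in\{1,\dots,K\},
\end{cases}
\qquad
\lambda=\frac n\alpha\Big(1+\frac1\alpha\Big)^{K-n}. \tag{1.1}
$$

The upper bounds hold for all $T$ and $D$. Formula (1.1) is a special case of our main result, Theorem 5.1, which allows a different, not necessarily polynomial, margin function at each iteration. For $K=\alpha=1$ the upper bound has the order known from [7]. The main contribution is the case $K\ge2$ with general margins.

The difficulty is that the margin condition is unconditional. The few states near one exercise boundary may be exactly those whose successors lie near the next one. The bias and variance of an inner estimator then vary from state to state, and they are unknown. We construct an exercise test whose error probability is controlled by its own expected cost. A pilot run that measures cost therefore supplies an error bar, and this makes the recursion possible.

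Several ingredients are borrowed. The test is a variant of the adaptive rules in [7, 9], and the random choice of level comes from [14, 16]. The lower bound uses broadcasting on trees [5] and the fact that external fields reduce influence along a tree [3]. For adaptive lower bounds with one layer of nesting, see [12, 15]. In particular [15] spreads a perturbation over many scales, as we do, and credits Dewasurendra with this device.

Section 2 fixes the setting. Section 3 introduces the exercise test and Section 4 the multilevel estimator. The complexity results are stated and discussed in Section 5. Proofs are collected in Section 6, apart from a coupling lemma given in the Appendix.

## 2. Policy iteration for optimal stopping

Let $(X_j)_{j=0,\dots,T}$ be a Markov chain started at a fixed point $x_0$. Its state space may depend on the date. The cash-flow is $Z_j=Z_j(X_j)$, normalised so that $0\le Z_j\le1$. The input policy is given by exercise regions $\Gamma_i$:

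$$\tau^{(0)}_j=\inf\{i: j\le i<T,\ X_i\in\Gamma_i\}\wedge T .$$

We call these data a *model*.

**Definition 2.1 (policy iteration).** *For $k\ge0$ put*

$$C^{(k)}_j(x)=\mathbb E\big[Z_{\tau^{(k)}_{j+1}}\,\big|\,X_j=x\big],\qquad
\tau^{(k+1)}_j=\inf\{i: j\le i<T,\ Z_i>C_i^{(k)}(X_i)\}\wedge T .$$

*The values and the gaps are $Y_j^{(k)}=\mathbb E[Z_{\tau_j^{(k)}}\mid X_j]$ and $\Delta_j^{(k)}=|Z_j-C_j^{(k)}|$.*

The values increase with $k$ and reach the Snell envelope after at most $T$ steps [11]. Our target is $Y_0^{(K)}$ for a fixed $K\ge1$; in [1] it is $Y_0^{(1)}$. We add a date $-1$ with a single state that moves to $x_0$, so that $Y_0^{(k)}=C_{-1}^{(k)}$.

**Definition 2.2 (margin condition).** *Let $\phi_0,\dots,\phi_{K-1}:[0,1]\to[0,1]$ be continuous, nondecreasing, and positive on $(0,1]$. Let $0<d\le1$. The class $\mathcal M(\phi,d)$ consists of all models with horizon $T$ such that*

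$$\mathbb P\big(\Delta_j^{(k)}(X_j)<d\,\phi_k(u)\big)\le u,\qquad 0<u\le1,\quad 0\le j<T,\quad 0\le k<K. \tag{2.1}$$

For $\phi_k(u)=u^{1/\alpha}$, condition (2.1) is equivalent to $\mathbb P(\Delta_j^{(k)}\le\delta)\le D\delta^\alpha$ for all $\delta>0$, with $D=d^{-\alpha}$. For $K=1$ this is assumption (3.2) of [1].

An *algorithm* knows the state spaces, $x_0$, the functions $Z_j$ and the input policy. It learns about the transition laws only through a simulator. Given any date $j$ and state $x$, the simulator returns an independent draw of $X_{j+1}$ given $X_j=x$. The algorithm may randomise and may choose its calls adaptively. Its *cost* is the expected number of calls.

**Definition 2.3.** *The minimax error $\mathcal E_K(N)$ is the infimum of the worst-case root-mean-square error for $Y_0^{(K)}$ on $\mathcal M(\phi,d)$, taken over all algorithms whose cost is at most $N$ throughout this class. The complexity is $\mathcal C_K(\epsilon)=\inf\{N\ge1:\mathcal E_K(N)\le\epsilon\}$.*

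## 3. Simulation based policy iteration

No margin condition is assumed in this section or the next, unless stated. For a parameter $w\ge1$, we measure the difficulty of a state by $A_j^{(0)}\equiv1$ and

$$S_j^{(k)}(x)=\min\Big\{w,\frac{A_j^{(k)}(x)}{\Delta_j^{(k)}(x)}\Big\},\qquad
A_j^{(k+1)}(x)=1+\sum_{i=j+1}^{T-1}\mathbb E\big[S_i^{(k)}(X_i)\,\big|\,X_j=x\big]. \tag{3.1}$$

Here $1/0=\infty$. Both quantities are at least one. They appear only in the analysis.

**Definition 3.1.** *An estimator of order $k$ is a procedure $\mathsf{Val}_k(j,x,L)$, defined for $-1\le j<T$ and $L\in\mathbb N_0$, that returns a number $\widehat C$ and a radius $R>0$. It is admissible if there is a constant $c_k$, depending only on $k$ and $T$, with the following properties. For every model and all $j,x,L$, the cost is at most $c_k4^L$, and with $C=C_j^{(k)}(x)$,*

$$\mathbb E\big[(\widehat C-C)^4/R^4\big]\le c_k, \tag{3.2}$$

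$$\mathbb E\big[(\widehat C-C)^2+R^2\big]\le c_k4^{-L}A_j^{(k)}(x)^2\qquad\text{for every }w\ge2^L. \tag{3.3}$$

For $k=0$, let $\widehat C$ be the average of $4^L$ independent copies of $Z_{\tau^{(0)}_{j+1}}$ started from $(j,x)$, and let $R=2^{-L}$. This estimator is admissible with $c_0=T+4$.

An estimator of order $k$ lets us imitate the decisions of $\tau^{(k+1)}$. Throughout, every invocation of a procedure uses fresh randomness.

**The exercise test of level $l$ at $(j,x)$.** For $m=0,1,\dots,l$ in turn, compute $(\widehat C,R)=\mathsf{Val}_k(j,x,m)$. Halt if $m=l$ or if

$$|Z_j(x)-\widehat C|>2^{(l-m)/2}R.$$

On halting, decide to exercise if and only if $Z_j(x)>\widehat C$.

The *charge* $Q_l=Q_l(j,x)$ of the test is the sum of $4^m$ over the stages performed, so $Q_l\le\frac43 4^l$. The test is *wrong* if its decision differs from the rule $Z_j(x)>C_j^{(k)}(x)$.

**Proposition 3.2.** *Let $\mathsf{Val}_k$ be admissible and put $S=S_j^{(k)}(x)$. The test costs at most $c_k\mathbb EQ_l$. With $c$ depending only on $c_k$,*

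$$\mathbb P(\text{the test is wrong})\le c\,4^{-l}\,\mathbb EQ_l, \tag{3.4}$$

$$\mathbb EQ_l\le c\,(2^lS^2)^{2/3}\quad\text{if }2^l\le w,\qquad\qquad \sum_{l:\,2^l\le w}2^{-l}\,\mathbb EQ_l\le c\,S. \tag{3.5}$$

**Remark 3.3.** Let $K=\alpha=1$ and $M=w=2^l$. Then $\mathbb P(S>t)\le D/t$, so $\mathbb ES^{4/3}\le4DM^{1/3}$. By (3.4) and (3.5), stopping according to the tests costs $O(M)$ and differs from $\tau_0^{(1)}$ with probability $O(1/M)$. Thus the bias rate of [1, Theorem 3.4] is reached without smoothness assumptions once the inner sample size is adaptive. For a single threshold this effect is due to [7].

## 4. Multilevel Monte Carlo approach

We now construct $\mathsf{Val}_{k+1}(j,x,L)$ from $\mathsf{Val}_k$. Put $q_l=2^{-l-1}$ for $0\le l<L$, and $q_L=2^{-L}$.

**One multilevel sample.** Simulate a trajectory $X_{j+1},\dots,X_T$ from $(j,x)$. Independently draw a level $\Lambda$ with law $(q_l)$. For each nonnegative $l\in\{\Lambda-1,\Lambda\}$, run the test of level $l$ at every point $(i,X_i)$ with $j<i<T$. Let $U_l$ be the cash-flow at the first date at which these tests decide to exercise, or $Z_T$ if there is none. With $U_{-1}=0$, return

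$$\xi=\frac{U_\Lambda-U_{\Lambda-1}}{q_\Lambda},\qquad \kappa=1+\text{the sum of the charges of all these tests}. \tag{4.1}$$

**The estimator.** Make three independent pilot runs. Each generates multilevel samples until the sum of their charges $\kappa$ is at least $4^L$. Let $M=M_1+M_2+M_3$ be the total number of samples in these runs. Then generate $M$ new samples and return

$$\widehat C=\frac1M\sum_{r=1}^M\xi_r,\qquad R=\frac{2^L}{M}. \tag{4.2}$$

**Theorem 4.1.** *All the estimators $\mathsf{Val}_k$ are admissible. In particular, in every model, $\mathsf{Val}_K$ run at date $-1$ costs at most $c_K4^L$, and its output satisfies*

$$\big(\mathbb E[(\widehat C-Y_0^{(K)})^2]\big)^{1/2}\le c_K^{1/2}\,2^{-L}A_{-1}^{(K)}\qquad\text{for every }w\ge2^L .$$

The budget parameter $L$ is the only tuning parameter.

## 5. Complexity analysis

Fix $w\ge1$. For $0<u\le1$ and $0\le k\le K$ put

$$g_k(u)=\prod_{i<k}\frac1{\phi_i(u)},\qquad h_k(u)=\min\{1,g_k(u)/w\},$$

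where $g_0=1$. Starting from $\nu_0=0$, define

$$H_k(u)=\nu_k+\int_0^uh_k(t)\,dt,\qquad \nu_{k+1}=\max\{u\in[0,1]:u\,\phi_k(u)\le H_k(u)\}. \tag{5.1}$$

Finally set $\rho_k(w)=H_k(1)$. Note that $1/w\le\rho_k(w)\le2$.

**Theorem 5.1.** *There is a constant $c$, depending only on $K$, $T$ and $d$, such that for all margin functions as in Definition 2.2 and all $N\ge1$,*

$$\mathcal E_K(N)\le c\,\rho_K(\sqrt N).$$

*The bound is attained by $\mathsf{Val}_K$ whenever $N\ge c_K$. If $T\ge K+2$ and $d\le2^{-T-3}$, then also*

$$\mathcal E_K(N)\ge2^{-K-10}\rho_K(\sqrt N)\qquad\text{for all }N\ge1.$$

The first consequence is an exact criterion for the ordinary Monte Carlo rate.

**Corollary 5.2.** *Let*

$$I=\int_0^1\frac{du}{\phi_0(u)\cdots\phi_{K-1}(u)}.$$

*If $I<\infty$, then $\mathcal E_K(N)=O(N^{-1/2})$. In that case the sample (4.1), taken with $k=K-1$, $j=-1$ and $q_l=2^{-l-1}$ for all $l\ge0$, is unbiased for $Y_0^{(K)}$ and has finite variance and finite cost on $\mathcal M(\phi,d)$. If $I=\infty$, $T\ge K+2$ and $d\le 2^{-T-3}$, then $\sqrt N\,\mathcal E_K(N)\to\infty$.*

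The second covers polynomial margins whose exponents may change from one iteration to the next.

**Corollary 5.3.** *Let $\phi_k(u)=u^{1/\alpha_k}$ with $\alpha_k>0$, and put $\sigma_k=\sum_{i<k}1/\alpha_i$. Assume $T\ge K+2$ and $d\le2^{-T-3}$. As $\epsilon\downarrow0$, the following hold.*

*(i) If $\sigma_K<1$, then $\mathcal C_K(\epsilon)\asymp\epsilon^{-2}$.*

*(ii) Otherwise, let $n$ be the first index with $\sigma_n\ge1$. Put $\iota=1$ if $\sigma_n=1$ and $\iota=0$ if $\sigma_n>1$. Then*

$$\mathcal C_K(\epsilon)\asymp\epsilon^{-2\lambda}|\ln\epsilon|^{2\iota},\qquad \lambda=\sigma_n\prod_{k=n}^{K-1}\Big(1+\frac1{\alpha_k}\Big).$$

*The upper bounds hold without the restrictions on $T$ and $d$.*

Equal exponents give (1.1). Table 1 lists some cases, with $\ell=|\ln\epsilon|$.

**Table 1.** *The bound of [1] under the margin condition alone, and the exact orders from Corollary 5.3.*

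| $\alpha$ | [1], $K=1$ | $K=1$ | $K=2$ | $K=3$ |
|---|---|---|---|---|
| $1/2$ | $\epsilon^{-5}$ | $\epsilon^{-4}$ | $\epsilon^{-12}$ | $\epsilon^{-36}$ |
| $1$ | $\epsilon^{-3}$ | $\epsilon^{-2}\ell^2$ | $\epsilon^{-4}\ell^2$ | $\epsilon^{-8}\ell^2$ |
| $3/2$ | $\epsilon^{-7/3}$ | $\epsilon^{-2}$ | $\epsilon^{-8/3}$ | $\epsilon^{-40/9}$ |
| $2$ | not covered | $\epsilon^{-2}$ | $\epsilon^{-2}\ell^2$ | $\epsilon^{-3}\ell^2$ |

**Discussion.** The two terms of $H_k$ reflect two sources of error. The integral comes from trajectories on which all $k$ gaps are small together. This is why the reciprocal exponents first add up. The term $\nu_k$ is, roughly, the probability of the states whose decisions cannot be resolved with $w^2$ simulations. Such states can be concentrated among the successors of a small set of earlier states, which then become unresolvable too. Once this effect dominates, each further iteration multiplies the exponent by $1+1/\alpha_k$.

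The optimal value, in contrast, obeys a Lipschitz recursion. At fixed horizon it can be estimated with mean absolute error $\epsilon$ at cost $O(\epsilon^{-2-\eta})$ for every $\eta>0$ [18]. Our lower bound uses only accuracy at a fixed confidence level, so up to constants it applies to that error criterion too. Hence, when $\lambda>1$, an intermediate iterate is polynomially more expensive in the worst case than the optimal value.

**Concluding remarks.** The horizon is fixed, and we make no claim about the growth of the upper-bound constants in $K$ and $T$. The lower bound is a worst-case statement, proved on large finite state spaces. It does not exclude better rates on subclasses, such as the smooth models of [1, Theorem 3.4]. On any particular model, Theorem 4.1 applies directly and may give a smaller error than Theorem 5.1.

## 6. Proofs

The letter $c$ denotes constants that may change from line to line. They depend only on $T$ and the order of the estimator, from Section 6.3 onwards also on $d$, and in the proof of Corollary 5.3 also on the exponents.

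### 6.1. Proof of Proposition 3.2

We suppress $j$, $x$ and $k$. Let $p_m$ be the probability that stage $m$ is performed, so that $\mathbb EQ_l=\sum_{m\le l}p_m4^m$. Given that stage $m$ is performed, its cost is at most $c_k4^m$ and its output satisfies (3.2) and (3.3). This proves the cost bound.

Suppose the test halts at a stage $m<l$ with a wrong decision. Then $Z$ lies between $C$ and $\widehat C$, so

$$|\widehat C-C|\ge|\widehat C-Z|>2^{(l-m)/2}R.$$

By (3.2), this has conditional probability at most $c_k4^{m-l}$. At stage $m=l$ we bound the conditional probability by one. Summing over $m$ gives (3.4).

Now let $2^l\le w$. If $S=w$, the first bound in (3.5) follows from $Q_l\le\frac434^l$. Otherwise $S=A/\Delta$. The test passes beyond stage $m<l$ only if

$$\Delta\le|\widehat C-C|+2^{(l-m)/2}R.$$

By (3.3) and Markov's inequality, $p_{m+1}\le cS^22^l8^{-m}$. Therefore

$$\mathbb EQ_l\le1+\sum_{m\ge0}4^{m+1}\min\{1,cS^22^l8^{-m}\}\le c(2^lS^2)^{2/3},$$

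as one sees by splitting the sum at $8^m=2^lS^2$. Consequently

$$2^{-l}\mathbb EQ_l\le c\min\{2^l,S^{4/3}2^{-l/3}\}.$$

Splitting the sum over $l$ at $2^l=S$ gives the second bound in (3.5). ∎

### 6.2. Proof of Theorem 4.1

Assume that $\mathsf{Val}_k$ is admissible. Fix $j,x,L$ and $w\ge2^L$, and write $C=C_j^{(k+1)}(x)$.

*One sample.* Put

$$G_l=\sum_{i=j+1}^{T-1}\mathbb E\big[Q_l(i,X_i)\mid X_j=x\big],\qquad G_{-1}=0,\qquad \bar\kappa=\mathbb E\kappa.$$

Then $\bar\kappa=1+\sum_{l\le L}q_l(G_l+G_{l-1})$. Since $2^{-l-1}\le q_l\le2^{-l}$, (3.5) and (3.1) give

$$1+\frac12\sum_{l\le L}2^{-l}G_l\le\bar\kappa\le1+2\sum_{l\le L}2^{-l}G_l\le cA_j^{(k+1)}(x). \tag{6.1}$$

We also have $1\le\kappa\le4T4^L$ and $|\xi|\le2^{L+1}$. By Proposition 3.2, one sample costs at most $c\bar\kappa$.

Let $U_*=Z_{\tau_{j+1}^{(k+1)}}$ on the same trajectory. If no test of level $l$ is wrong, then $U_l=U_*$. Hence (3.4) yields $\mathbb P(U_l\ne U_*)\le c4^{-l}G_l$. By telescoping, $\mathbb E\xi=\mathbb EU_L$. Using the left inequality in (6.1), we obtain

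$$|\mathbb E\xi-C|\le c4^{-L}G_L\le c2^{-L}\bar\kappa, \tag{6.2}$$

$$\mathbb E\xi^2=\sum_{l\le L}\frac{\mathbb E(U_l-U_{l-1})^2}{q_l}\le2+c\sum_{l\le L}2^{-l}G_l\le c\bar\kappa. \tag{6.3}$$

In particular $\mathbb E(\xi-\mathbb E\xi)^4\le c4^L\bar\kappa$.

*The pilot runs.* Put $\bar M=4^L/\bar\kappa$, so that $\bar M\ge1/(4T)$. The event $M_1\le t\bar M$ means that the first $\lfloor t\bar M\rfloor$ charges add up to at least $4^L$. By Markov's inequality it has probability at most $t$. The three runs are independent, so $\mathbb P(M\le t\bar M)\le t^3$. It follows that

$$\mathbb E(\bar M/M)^2\le3. \tag{6.4}$$

The total charge of one run is at most $(1+4T)4^L$. Wald's identity therefore gives $\mathbb EM_1\le5T\bar M$. With $n_0=\lceil10T\bar M\rceil\le14T\bar M$, we have $\mathbb P(M_1>n_0)\le1/2$. If $M_1>rn_0$, then each of $r$ consecutive blocks of $n_0$ charges has sum below $4^L$. Thus $\mathbb P(M_1>rn_0)\le2^{-r}$, and

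$$\mathbb E(M/\bar M)^4\le c. \tag{6.5}$$

*Admissibility.* By Wald's identity, the pilot runs and the final run together cost at most $c\bar\kappa\,\mathbb EM\le c4^L$.

Given $M$, the final samples are independent and identically distributed, and

$$(\widehat C-C)/R=2^{-L}\sum_{r\le M}(\xi_r-C).$$

For centred i.i.d. variables, $\mathbb E(\sum_{r\le M}\eta_r)^4\le M\mathbb E\eta_1^4+3M^2(\mathbb E\eta_1^2)^2$. Together with (6.2) and (6.3), this gives

$$
\begin{aligned}
\mathbb E\big[(\widehat C-C)^4/R^4\,\big|\,M\big]
&\le c\,16^{-L}\big(M4^L\bar\kappa+M^2\bar\kappa^2+M^416^{-L}\bar\kappa^4\big)\\
&=c\big(M/\bar M+(M/\bar M)^2+(M/\bar M)^4\big).
\end{aligned}
$$

Now (6.5) proves (3.2). Finally, by (6.2)–(6.4),

$$\mathbb E\big[(\widehat C-C)^2+R^2\big]\le c\bar\kappa\,\mathbb EM^{-1}+c4^{-L}\bar\kappa^2+4^L\,\mathbb EM^{-2}\le c4^{-L}\bar\kappa^2 .$$

By (6.1) this proves (3.3), and the induction is complete. ∎

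### 6.3. Proof of Theorem 5.1: upper bound

The function $h_k$ is nonincreasing. Hence $H_k(u)/u$ is nonincreasing and at least $h_k(u)$. Since $\phi_k$ is nondecreasing, for $u\in(0,1]$ we have

$$u\phi_k(u)\le H_k(u)\iff u\le\nu_{k+1}. \tag{6.6}$$

We use a rearrangement argument of Hardy–Littlewood type (cf. [2]). For a random variable $U\ge0$ and $\mu\in[0,1]$, let

$$\|U\|_\mu=\sup\{\mathbb E[Uf]:0\le f\le1,\ \mathbb Ef\le\mu\}.$$

This functional is subadditive. It does not increase under conditional expectation, because the conditioning can be moved onto $f$. We claim that on $\mathcal M(\phi,d)$,

$$\|A_j^{(k)}(X_j)\|_\mu\le c\,wH_k(\mu)\qquad\text{for all }j,\ \mu\text{ and }k\le K. \tag{6.7}$$

For $k=0$ this holds because $wH_0(\mu)=\mu$.

Assume (6.7) for some $k<K$. Write $A,\Delta,S$ for the quantities of order $k$ evaluated at $(i,X_i)$. By (3.1), and since $\|1\|_\mu=\mu\le wH_{k+1}(\mu)$, it suffices to show

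$$\|S\|_\mu\le cwH_{k+1}(\mu).$$

This is trivial if $\nu_{k+1}=1$. Otherwise take $\nu\in(\nu_{k+1},1]$ and put

$$W=\Delta^{-1}\mathbf 1_{\{\Delta\ge d\phi_k(\nu)\}},\qquad B(u)=\frac1{d\,\phi_k(u\vee\nu)}.$$

Then $W\le B(0)$, and (2.1) gives $\mathbb P(W>B(u))\le u$. Let $m(t)$ be the length of the interval $\{u\in(0,1):B(u)>t\}$. Letting $u$ decrease to $m(t)$ when $m(t)<1$ shows that $\mathbb P(W>t)\le m(t)$.

Take $f$ with $0\le f\le 1$ and $\mathbb Ef\le\mu$. By (2.1),

$$\mathbb E[Sf]\le w\nu+\mathbb E[AWf].$$

By the induction hypothesis and Fubini's theorem,

$$
\begin{aligned}
\mathbb E[AWf]&=\int_0^{B(0)}\mathbb E\big[Af\mathbf 1_{\{W>t\}}\big]dt
\le cw\int_0^{B(0)}H_k\big(\mu\wedge m(t)\big)\,dt\\
&=cw\Big(\nu_kB(0)+\int_0^\mu h_k(u)B(u)\,du\Big)\\
&\le\frac{cw}{d}\Big(\frac{H_k(\nu)}{\phi_k(\nu)}+\int_\nu^{\mu\vee\nu}\frac{h_k(u)}{\phi_k(u)}\,du\Big).
\end{aligned}
$$

By (6.6), the first term in the last bracket is at most $\nu$. For $u\ge\nu$, (6.6) also gives $h_k(u)\le H_k(u)/u\le\phi_k(u)$. Since moreover $h_k/\phi_k\le g_{k+1}/w$, the integrand is at most $h_{k+1}(u)$. Letting $\nu\downarrow\nu_{k+1}$ completes the proof of (6.7).

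Taking $\mu=1$ and $j=-1$ gives

$$A_{-1}^{(K)}\le c\,w\rho_K(w). \tag{6.8}$$

For $N\ge c_K$, choose $w=\sqrt N$ and the largest $L$ with $c_K4^L\le N$. Since $c_K\ge1$, we have $w/(2\sqrt{c_K})\le2^L\le w$. Theorem 4.1 and (6.8) now give the upper bound. For $N<c_K$ the constant output $0$ suffices, because $\rho_K(\sqrt N)\ge N^{-1/2}$. ∎

### 6.4. Proof of Theorem 5.1: lower bound

Let $w=\sqrt N$. We construct a weighted tree, turn it into stopping problems with two possible values, and show that $N$ calls cannot tell the values apart.

**Step 1: weighted trees.** A tree of rank $0$ is a vertex $v$ with a number $\delta(v)\in(0,1]$, and we put $\pi(v)=\delta(v)$. A tree of rank $k\ge1$ has a root $v$ with finitely many children $v'$, each of which is the root of a tree of rank $k-1$. Each child carries a probability $p(v')$ and a bias $b(v')\in[0,1]$, and the probabilities sum to one. We put

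$$\delta(v)=\sum_{v'}p(v')b(v'),\qquad\pi(v)=\max_{v'}b(v')\pi(v'),$$

and require $\delta(v)>0$. Walk down from the root according to $p$, and let $V^{[i]}$ be the vertex of rank $i$ that is visited.

Given $\delta_0,\dots,\delta_k\in(0,1]$, there is a tree consisting of a single path whose vertex of rank $i$ has $\delta=\delta_i$. Its root has $\pi=\delta_0\cdots\delta_k$.

When the children listed below have total probability less than one, the remainder goes to a child of bias $0$ that starts a path with $\delta\equiv1$. This extra path contributes nothing to (a)–(c) in the following lemma.

**Lemma 6.1.** *For $0\le k\le K$ and $\mu\in(0,1]$ there is a tree of rank $k$, with root $v$, such that*

*(a) $\pi(v)\le1/w$;*

*(b) $\delta(v)\ge\frac18\min\{1,H_k(\mu)/\mu\}$;*

*(c) $\mu\,\mathbb P\big(\delta(V^{[i]})<\frac18\phi_i(u)\big)\le u$ for all $i<k$ and $u\in(0,1]$.*

*Proof.* For $k=0$ take $\delta(v)=1/w$. Let $k\ge1$ and argue by induction.

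Suppose first that $\nu_k\ge H_k(\mu)/2$. Put $\mu'=\mu\wedge\nu_k>0$. Attach the tree for $(k-1,\mu')$ to $v$, with probability $\mu'/\mu$ and bias $1$. Then (a) holds, and $\delta(v)=\min\{1,\nu_k/\mu\}$ gives (b). Property (c) is inherited for $i<k-1$. By (6.6), the root $v'$ of the attached tree satisfies

$$\delta(v')\ge\tfrac18\min\{1,H_{k-1}(\mu')/\mu'\}\ge\tfrac18\phi_{k-1}(\mu').$$

For $i=k-1$, the left side of (c) therefore vanishes when $u\le\mu'$. It never exceeds $\mu'$, so (c) follows.

Suppose next that $\int_0^\mu h_k>H_k(\mu)/2$. Put $u_l=2^{-l}\mu$, and choose $m$ so large that $\int_{u_m}^\mu h_k\ge\frac12\int_0^\mu h_k$. For $l=1,\dots,m$, attach the path of rank $k-1$ with $\delta_i=\phi_i(u_l)$, giving it probability $2^{-l-1}$ and bias $h_k(u_l)$. Property (a) holds because $h_k(u_l)/g_k(u_l)\le1/w$. Since $h_k$ is nonincreasing,

$$\mu\,\delta(v)=\frac12\sum_{l=1}^m u_lh_k(u_l)\ge\frac12\int_{u_m}^\mu h_k\ge\frac18H_k(\mu),$$

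which gives (b). The $l$-th path contributes to (c) only if $u_l<u$. The left side of (c) is thus at most $\sum_{l:\,u_l<u}u_l/2\le u$. ∎

Take the tree for $k=K$ and $\mu=1$, and divide the biases of the children of its root $v_0$ by $6$. This does not affect (c). Since $\rho_K\le2$, we now have

$$\pi:=\pi(v_0)\le\frac1{6w},\qquad\delta(v_0)\ge\frac{\rho_K(w)}{96}. \tag{6.9}$$

**Step 2: the stopping problems.** Fix a sign $s_0\in\{-1,1\}$. Let $V_j=V^{[K-j]}$ for $0\le j\le K$. Propagate signs along this walk as a Markov chain, with

$$\mathbb P(s_j=s_{j-1}\mid V_j)=\frac{1+b(V_j)}2\quad(1\le j\le K),\qquad
\mathbb P(s_{K+1}=s_K\mid V_K)=\frac12+\frac{\delta(V_K)}4 .$$

The signs $s_1,\dots,s_K$ are hidden behind labels. Fix a large integer $r$. For each vertex $v\ne v_0$, choose a function $\chi_v:\{1,\dots,2r\}\to\{-1,1\}$ that takes each value $r$ times. For $1\le j\le K$ the state is $X_j=(V_j,a_j)$, where the label $a_j$ is drawn uniformly from $\chi_{V_j}^{-1}(s_j)$. At date $K+1$ the state is $s_{K+1}$. At date $0$, and at each date after $K+1$, there is a single state. This defines a Markov chain, and the law of its vertices and signs does not depend on $\chi$.

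The input policy exercises immediately. With $\theta_j=\frac342^{j-K}$, the cash-flow is

$$Z_0=0,\qquad Z_j=1-\theta_j\quad(1\le j\le K),\qquad Z_{K+1}=\frac{1+s_{K+1}}4,$$

$$Z_j=1-\frac{j-K-2}{T}\quad(K+2\le j\le T).$$

Only the transition laws depend on $s_0$ and $\chi$.

From date $K+2$ on, every iterate exercises immediately, and the gaps equal $1/T$. At date $K+1$ all continuation values equal $1$. Hence $Y_{K+1}^{(0)}=Z_{K+1}$ and $Y_{K+1}^{(k)}=1$ for $k\ge1$.

Put $\theta_j'=\theta_j$ for $j<K$, and $\theta_K'=1/8$. We claim that for $1\le j\le K$,

$$C_j^{(k)}=\begin{cases}Z_j-\theta_j,&k<K-j,\\ Z_j+\theta'_j\,s_j\,\delta(V_j),&k=K-j,\\ 1,&k>K-j,\end{cases} \tag{6.10}$$

$$Y_j^{(k)}=\begin{cases}Z_j,&k\le K-j,\\ Z_j+\theta_j(1+s_j)/2,&k=K-j+1,\\ 1,&k>K-j+1.\end{cases} \tag{6.11}$$

For $j=K$, (6.10) follows from the values at date $K+1$. At any date, (6.10) implies (6.11). Indeed, $Y_j^{(0)}=Z_j$, and for $k\ge1$ the value $Y_j^{(k)}$ equals $Z_j$ if $Z_j>C_j^{(k-1)}$ and equals $C_j^{(k)}$ otherwise. Finally, (6.11) at date $j+1$ implies (6.10) at date $j$, because

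$$C_j^{(k)}=\mathbb E[Y_{j+1}^{(k)}\mid X_j],\qquad \mathbb E[s_{j+1}\mid X_j]=s_j\delta(V_j),\qquad \theta_{j+1}=2\theta_j.$$

This proves the claim by backward induction.

At date $0$ we have $C_0^{(k)}\ge Z_1\ge1/4$, so every iterate with $k\ge1$ continues. Consequently

$$Y_0^{(K)}=Z_1+\theta_1\,\frac{1+s_0\delta(v_0)}2 .$$

By (6.9), the two possible values differ by

$$\Theta=\theta_1\delta(v_0)\ge2^{-K}\rho_K(w)/96 .$$

For $1\le j\le K$ we have $\Delta_j^{(K-j)}\ge2^{-T}\delta(V^{[K-j]})$, and all other gaps are at least $2^{-T}$. By Lemma 6.1(c), all these models belong to $\mathcal M(\phi,d)$ when $d\le2^{-T-3}$.

**Step 3: the information in one call.** Suppose that an algorithm of cost at most $N$ has root-mean-square error at most $\Theta/10$ on all these models. Rounding its output to the nearer of the two values identifies $s_0$ with error probability at most $0.04$. Aborting it if it requests more than $N'=\lfloor25N\rfloor$ calls adds at most $0.04$. These bounds persist when the functions $\chi_v$ are chosen independently and uniformly at random.

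Call a state of date $1,\dots,K$ *touched* once it has been submitted to or returned by the simulator. Consider the following ideal experiment.

- An untouched state that the algorithm submits receives an independent fair sign.
- A call at a date $j<K$ draws the next vertex and sign as in Step 2. It returns that vertex with a uniformly chosen untouched label, and the new state receives the sign just drawn.
- Calls at dates $j\ge K$ are answered as in Step 2.

By Lemma 7.1, we can choose $r$ so that the real and ideal experiments differ by at most $0.02$ in total variation. In the ideal experiment, $s_0$ is then identified with error probability at most $0.1$ under either sign. Let $\mathbb P_+$ and $\mathbb P_-$ be the two laws of the transcript, including the algorithm's own randomness. Their total variation distance is at least $0.8$, so Pinsker's inequality gives

$$\mathrm{KL}(\mathbb P_+\Vert\mathbb P_-)\ge1.28. \tag{6.12}$$

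We now bound the contribution of one call, given the transcript so far. For a call at a date other than $K$, the answer has the same law under both signs.

For calls at date $K$, join each returned state of date $1,\dots,K$ to the state from which it was generated. The touched states and $x_0$ then form a forest. The choices of calls, vertices and labels contribute factors to the likelihood that do not involve the signs. The conditional law of the signs is therefore proportional to a product of two kinds of factors:

- $1+bss'$ for each edge of bias $b$ between states with signs $s$ and $s'$;
- $1+\frac12\delta(v)ss'$ for each answer $s'$ observed at a state of date $K$ with vertex $v$ and sign $s$.

If the submitted state does not descend from $x_0$, its sign has the same conditional law under $\mathbb P_+$ and $\mathbb P_-$.

Otherwise, consider the path from $x_0$ to the submitted state, with biases $b_1,\dots,b_K$ and final vertex $v$. Sum out all signs off this path. The signs along the path form a Markov chain, with transition weights from $s$ to $s'$ proportional to

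$$(1+b_iss')(1+m_is').$$

Here $1+m_is'$ is proportional to the likelihood of all observations below the $i$-th state, given that its sign is $s'$. The number $m_i\in(-1,1)$ does not depend on $s_0$. The conditional mean of $s'$ given $s$ is

$$\frac{m_i+b_is}{1+b_im_is}.$$

As a function of $s\in\{-1,1\}$, it is affine with slope

$$\frac{b_i(1-m_i^2)}{1-b_i^2m_i^2}\in[0,b_i].$$

The conditional means of the last sign under $\mathbb P_+$ and $\mathbb P_-$ thus differ by at most $2b_1\cdots b_K$. The two probabilities of the answer $+1$ lie in $[\frac14,\frac34]$ and differ by at most

$$\tfrac12\,\delta(v)\,b_1\cdots b_K\le\pi/2.$$

Bounding the Kullback–Leibler divergence by the $\chi^2$-divergence, the call contributes at most $(\pi/2)^2/(3/16)=\frac43\pi^2$.

The chain rule and (6.9) now give

$$\mathrm{KL}(\mathbb P_+\Vert\mathbb P_-)\le\frac43\pi^2N'\le\frac43\cdot\frac{25}{36}<1,$$

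which contradicts (6.12). Hence $\mathcal E_K(N)\ge\Theta/10\ge2^{-K-10}\rho_K(\sqrt N)$. ∎

### 6.5. Proofs of Corollaries 5.2 and 5.3

By (5.1), we have $\nu_k\le\nu_{k+1}$. We first show that

$$\nu_k\le\frac kw\int_0^{\nu_k}g_k,\qquad\qquad \nu_{k+1}\phi_k(\nu_{k+1})\le\frac{k+1}w\int_0^{\nu_{k+1}}g_k. \tag{6.13}$$

The first inequality holds for $k=0$. For any $k<K$ it implies the second, because $\nu_{k+1}\phi_k(\nu_{k+1})\le H_k(\nu_{k+1})$ and $h_k\le g_k/w$. The second implies the first for $k+1$. This is trivial if $\nu_{k+1}=0$, and otherwise follows from $g_k(u)/\phi_k(\nu_{k+1})\le g_{k+1}(u)$ for $u\le\nu_{k+1}$.

*Proof of Corollary 5.2.* By (6.13),

$$\int_0^1\min\{w,g_K\}\le w\rho_K(w)\le(K+1)I.$$

The left side increases to $I$ as $w\to\infty$. Both statements about $\mathcal E_K$ therefore follow from Theorem 5.1.

If $I<\infty$, apply (6.1) and (6.8) with $w=2^L$, and let $L\to\infty$. This gives $\sum_{l\ge0}2^{-l}G_l\le cI$. As in (6.1) and (6.3), the sample with unbounded level has cost and second moment at most $cI$. Its mean is $\lim_l\mathbb EU_l$, which equals $Y_0^{(K)}$ because $4^{-l}G_l\to0$. ∎

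*Proof of Corollary 5.3.* Here $g_k(u)=u^{-\sigma_k}$. In case (i) we have $I<\infty$, so $\rho_K(w)\asymp1/w$.

Consider case (ii), with $w\ge2$. At $u=w^{-1/\sigma_{k+1}}$ we have $h_k(u)=\phi_k(u)$. Since $H_k(u)\ge uh_k(u)$, it follows that

$$\nu_{k+1}\ge w^{-1/\sigma_{k+1}}. \tag{6.14}$$

As $\sigma_{n-1}<1$, the second inequality of (6.13) gives $\nu_n\le cw^{-1/\sigma_n}$.

For $n\le k\le K$, direct integration gives

$$\int_0^1h_k\asymp\begin{cases}w^{-1/\sigma_k},&\sigma_k>1,\\ w^{-1}\ln w,&\sigma_k=1.\end{cases} \tag{6.15}$$

If $k<K$, the integral over $(0,w^{-1/\sigma_{k+1}})$ has the same order. In particular,

$$\rho_n(w)\asymp w^{-1/\sigma_n}(\ln w)^\iota,$$

and (6.14) shows that $H_k(\nu_{k+1})\asymp\rho_k(w)$ for $n\le k<K$.

If $\nu_{k+1}<1$, continuity gives $\nu_{k+1}^{1+1/\alpha_k}=H_k(\nu_{k+1})$. If $\nu_{k+1}=1$, both sides lie in $[1,2]$. In either case $\nu_{k+1}^{1+1/\alpha_k}\asymp\rho_k(w)$. Since $\sigma_{k+1}>1$, (6.14) and (6.15) also give $\rho_{k+1}(w)\asymp\nu_{k+1}$. Hence

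$$\rho_{k+1}(w)\asymp\rho_k(w)^{\alpha_k/(1+\alpha_k)},\qquad n\le k<K.$$

Iterating this relation yields

$$\rho_K(w)\asymp\big(w^{-1/\sigma_n}(\ln w)^\iota\big)^{\sigma_n/\lambda}.$$

Solving $\rho_K(\sqrt N)\asymp\epsilon$ for $N$ and applying Theorem 5.1 proves the corollary. ∎

## 7. Appendix: random labels

**Lemma 7.1.** *Fix $s_0$ and an algorithm that makes at most $N'$ calls. Let the functions $\chi_v$ in Section 6.4 be independent and uniformly distributed, with $r\ge4N'$. Then the laws of the transcript in the real and ideal experiments differ by $O(N'^2/r)$ in total variation, with an absolute constant.*

*Proof.* Enlarge the history by recording the sign of every touched state. There are at most $2N'$ such states. In the real experiment, a call at a date $j<K$ from a state of sign $s$ returns $(v',a)$ with probability

$$p(v')\,\frac{1+b(v')\,s\,\chi_{v'}(a)}{2r}.$$

A call at date $K$ depends on $\chi$ only through the sign of the submitted state. So the likelihood of the enlarged history depends on $\chi$ only through the recorded signs. Given this history, the $\chi_v$ are therefore independent and uniform among the balanced functions that agree with the record.

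It follows that an untouched submitted state has sign $+1$ with probability $\frac12+O(N'/r)$. Given the next vertex and sign, the returned label is already touched with probability at most $2N'/r$. Otherwise it is uniform among the untouched labels, by symmetry.

As long as the enlarged histories agree, the next call of the two experiments can thus be coupled with failure probability $O(N'/r)$. Summing over the calls proves the lemma. ∎

## References

[1] D. Belomestny, M. Ladkau, and J. Schoenmakers, *Multilevel simulation based policy iteration for optimal stopping – convergence and complexity*, SIAM/ASA J. Uncertain. Quantif., 3 (2015), pp. 460–483.

[2] C. Bennett and R. Sharpley, *Interpolation of Operators*, Academic Press, 1988.

[3] N. Berger, C. Kenyon, E. Mossel, and Y. Peres, *Glauber dynamics on trees and hyperbolic graphs*, Probab. Theory Related Fields, 131 (2005), pp. 311–340.

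[4] M. Broadie, Y. Du, and C. C. Moallemi, *Efficient risk estimation via nested sequential simulation*, Management Sci., 57 (2011), pp. 1172–1194.

[5] W. Evans, C. Kenyon, Y. Peres, and L. J. Schulman, *Broadcasting on trees and the Ising model*, Ann. Appl. Probab., 10 (2000), pp. 410–433.

[6] M. B. Giles, *Multilevel Monte Carlo path simulation*, Oper. Res., 56 (2008), pp. 607–617.

[7] M. B. Giles and A.-L. Haji-Ali, *Multilevel nested simulation for efficient risk estimation*, SIAM/ASA J. Uncertain. Quantif., 7 (2019), pp. 497–525.

[8] M. B. Giles, A.-L. Haji-Ali, and J. Spence, *Efficient risk estimation for the credit valuation adjustment*, arXiv:2301.05886.

[9] A.-L. Haji-Ali, J. Spence, and A. Teckentrup, *Adaptive multilevel Monte Carlo for probabilities*, SIAM J. Numer. Anal., 60 (2022), pp. 2125–2149.

[10] R. A. Howard, *Dynamic Programming and Markov Processes*, MIT Press, 1960.

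[11] A. Kolodko and J. Schoenmakers, *Iterative construction of the optimal Bermudan stopping time*, Finance Stoch., 10 (2006), pp. 27–49.

[12] J. C. H. Lee and P. Valiant, *Uncertainty about uncertainty: optimal adaptive algorithms for estimating mixtures of unknown coins*, in Proc. ACM-SIAM Symposium on Discrete Algorithms, 2021.

[13] F. A. Longstaff and E. S. Schwartz, *Valuing American options by simulation: a simple least-squares approach*, Rev. Financ. Stud., 14 (2001), pp. 113–147.

[14] D. McLeish, *A general method for debiasing a Monte Carlo estimator*, Monte Carlo Methods Appl., 17 (2011), pp. 301–315.

[15] S. P. Nguyen, *Where curvature matters in adaptive estimation of nested expectations*, arXiv:2612.50848.

[16] C.-H. Rhee and P. W. Glynn, *Unbiased estimation with square root convergence for SDE models*, Oper. Res., 63 (2015), pp. 1026–1043.

[17] Y. Sun, G. Wang, and J. Blanchet, *Optimal quantum speedups for repeatedly nested expectation estimation*, arXiv:2602.08120.

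[18] Y. Syed and G. Wang, *Optimal randomized multilevel Monte Carlo for repeatedly nested expectations*, in Proc. International Conference on Machine Learning, 2023; arXiv:2301.04095.

[19] Z. Zhou, G. Wang, J. H. Blanchet, and P. W. Glynn, *Unbiased optimal stopping via the MUSE*, Stochastic Process. Appl., 166 (2023), 104088.
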